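# THE PRICE OF CONVEXITY IN BAYESIAN OPTIMAL DESIGN WITH GAUSSIAN PRIORS AND LIPSCHITZ LOG-LIKELIHOODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The feasible set of a chance-constrained Bayesian design problem can be made convex by replacing the posterior with a log-concave variational approximation. This paper asks how much bias the replacement must cause, and how much of it is due to convexity itself. We assume a standard Gaussian prior, an $L$-Lipschitz log-likelihood with $L\ge2$, and a jointly quasi-convex constraint. Bias is measured by the factor by which the violation probability $\alpha$ is inflated, in the worst case over all such problems and all dimensions. For the best log-concave approximation, with a freely recalibrated confidence level, the factor is at most $e^{L^2/2}$ and tends to this value as $\alpha\to0$. For the best convex feasible set it is only $O(L^2/\log L)$, at every $\alpha$. When $\alpha=e^{-rL^2}$ and $L\to\infty$, this order is attained for $0<r<2$, while the factor stays bounded for $r>2$.

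## 1 INTRODUCTION

Jaiswal and Honnappa (2020) formulate Bayesian optimal design as the program

$$\begin{aligned}\underset{x\in\mathscr X}{\text{minimize}}\quad&\int f(x,\xi)\,\pi(d\xi)\\ \text{s.t.}\quad&\pi\big(g(x,\xi)\le0\big)\ge1-\alpha.\end{aligned}\tag{TP}$$

Here $\mathscr X$ is a convex subset of a Banach space, $f$ is a cost, $g$ is a constraint, $\alpha\in(0,1)$ is the tolerated violation probability, and $\pi=\pi(\cdot|\mathbf X_n)$ is the posterior of a parameter $\xi\in\mathbb R^k$. The feasible set need not be convex, even when $g$ is jointly convex. They therefore replace $\pi$ by a variational Bayesian (VB) approximation. They observe that a log-concave variational family restores convexity, and suggest that a careful choice of family controls the resulting bias. Their theorems, and the later rates of Jaiswal, Honnappa, and Rao (2023), address the large sample limit.

We ask how far a better choice of family can reduce this bias for a given data set. Throughout, $g$ is jointly quasi-convex and

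$$\pi(d\xi)\propto e^{-V(\xi)}\gamma(d\xi),\qquad |V(\xi)-V(\xi')|\le L|\xi-\xi'|,\tag{1}$$

where $\gamma$ is the standard Gaussian prior and $L\ge2$. Other nondegenerate Gaussian priors reduce to this one by an affine change of variables. The negative log-likelihood $V$ need not be smooth or convex. Condition (1) covers inverse problems with a Lipschitz forward map and Laplace or Student noise, or with a bounded Lipschitz forward map and Gaussian noise.

Say that an approximation loses a factor $\kappa$ if it accepts every design with violation probability at most $\alpha$, and no design with violation probability above $\kappa\alpha$. Let $\kappa_{\rm lc}$ be the worst-case loss of the best log-concave approximation of $\pi$, and let $\kappa_{\rm cvx}$ be that of the best convex set of designs. The worst case is over all problems as above, in all dimensions. Theorems 1 and 2 give the following, with implied constants depending on $r$.

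| Regime | $\kappa_{\rm lc}$ | $\kappa_{\rm cvx}$ |
|---|---|---|
| $\alpha=e^{-rL^2}$, $0<r<2$, $L\to\infty$ | $e^{\Theta(L^2)}$ | $\Theta(L^2/\log L)$ |
| $\alpha=e^{-rL^2}$, $r>2$, $L\to\infty$ | $e^{\Theta(L^2)}$ | $\Theta(1)$ |
| $L$ fixed, $\alpha\to0$ | tends to $e^{L^2/2}$ | tends to $1$ |

The lower bound on $\kappa_{\rm lc}$ holds for every log-concave family, every way of fitting it and every recalibration of the confidence level. By contrast, $\kappa_{\rm cvx}=O(L^2/\log L)$ at all levels. The exponential loss is therefore caused by requiring a log-concave *distribution*, and a convex *feasible set* does not need it.

These results concern the existence of accurate convex approximations and do not supply an algorithm. They are compatible with large sample consistency in a fixed model, because the dimension of the extremal examples grows with $L$ or $1/\alpha$. The next section introduces those examples.

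## 2 TWO EXAMPLE PROBLEMS

Both examples have polyhedral constraints. Their parameters are chosen in Section 4.

### 2.1 Capacity Design

A decision maker installs capacity $x_j$ at each of $N$ sites with unknown loads $\xi_j$. Fix $h>2L$ and let $\mathscr X=[h,2h]^N$. Shared equipment also requires the loads to lie in

$$P=\{\xi\in\mathbb R^N:\ \xi_j\le2h\text{ and }\xi_i+\xi_j\le2h\text{ for all }i\ne j\}.$$

The design $x$ succeeds when $\xi\in P$ and $\xi_j\le x_j$ for every $j$. Put $h_i=h+iL$ for $i=0,1,2$, and

$$V(\xi)=v\big(\max_j\xi_j\big),\qquad v(s)=L\max\{L-|s-h_1|,\,0\}.$$

The function $V$ is $L$-Lipschitz. We may regard $e^{-V}\in(0,1]$ as the likelihood of one binary observation, which is evidence that the peak load is not near $h_1$.

### 2.2 An Inverse Problem with an Unlabeled Sensor

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. For $\rho\in(0,1)$ put $h=\rho L$ and

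$$\omega_j=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_j,\qquad j=1,\dots,N.$$

These are unit vectors with pairwise inner product $\rho$. A design $x\in\mathbb R^N$ succeeds when $\langle\omega_j,\xi\rangle\le x_j$ for every $j$.

Sensor $0$ measures $\mathscr G_0(\xi)=\langle e_0,\xi\rangle+L$, and sensor $j\ge1$ measures $\mathscr G_j(\xi)=\langle\omega_j,\xi\rangle-h$. Each has Laplace noise of scale $1/L$. A randomly selected sensor reports the value $0$, but its label is lost. For any $\theta\in(0,1]$, suitable selection probabilities give the posterior

$$\pi=(1-\theta)\pi_0+\frac\theta N\sum_{j=1}^N\pi_j,\qquad \pi_j\propto e^{-L|\mathscr G_j|}\gamma,\tag{2}$$

where each $\pi_j$ is a probability measure. A positive combination of functions with $L$-Lipschitz logarithms has an $L$-Lipschitz logarithm, so (1) holds.

## 3 CONVEX APPROXIMATIONS FOR CHANCE-CONSTRAINED OPTIMAL DESIGN

For a probability measure $\nu$ and a level $\alpha\ge0$, write

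$$A_x=\{\xi:g(x,\xi)\le0\},\qquad F_\nu(\alpha)=\{x\in\mathscr X:\nu(A_x^c)\le\alpha\}.$$

The feasible set of (TP) is $F_\pi(\alpha)$. We compare two ways of making it convex.

1. *Replacing the distribution.* If $q$ is log-concave, then $F_q(\alpha')$ is convex for every $\alpha'$ (Prékopa 1973; see Farshbaf-Shaker et al. 2018 for Banach-valued designs). VB takes $\alpha'=\alpha$ and minimizes $\mathrm{KL}(q\|\pi)$ over a chosen family. We allow any log-concave $q$ and any $\alpha'$, chosen with full knowledge of $\pi$, $g$ and $\alpha$.
2. *Replacing the set.* The smallest convex set containing all feasible designs is $\operatorname{conv}F_\pi(\alpha)$. Its accuracy limits that of every convex approximation, variational or otherwise.

Measuring accuracy by a factor in the violation probability follows Lubin et al. (2015), who do so for two-sided Gaussian constraints. Nemirovski and Shapiro (2006) construct general conservative convex approximations. On the variational side, Sheng et al. (2025) prove mode collapse for mean-field optimizers. Our obstruction does not depend on a product structure or a choice of divergence.

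The closest line of work is on *eventual convexity* (Henrion and Strugarek 2008; van Ackooij and Malick 2019; Laguel et al. 2021; Zhang and Lisser 2026). It proves exact convexity above a confidence threshold for structured laws, such as product, elliptical and generalized hyperbolic laws. Our question concerns general posteriors of the form (1) at all levels, including levels where convexity fails. Dimension-free functional inequalities and transport maps are known for these measures (Aida and Shigekawa 1994; Fathi et al. 2023). Nonlinear transport maps, however, do not preserve Minkowski sums, on which convexity of the feasible set depends.

Two upper bounds on the loss of the convex hull follow from classical arguments. Carathéodory's theorem and a union bound give $\dim\mathscr X+1$, which is of no use for infinite-dimensional designs. Regularizing $V$ and applying Prékopa's theorem gives $e^{L^2/2}$, as recalled in the proof of Theorem 1. We know of no earlier dimension-free bound that is polynomial in $L$.

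## 4 SHARP BOUNDS ON THE PRICE OF CONVEXITY

This section proves the bounds summarized in the introduction. The main step is an inequality for the posterior probability of a Minkowski average of convex sets.

### 4.1 Definitions and Assumptions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants.

**Assumption 4.1.** *The posterior belongs to $\mathscr P_L$, the class of probability measures of the form (1) on $\mathbb R^k$, for any $k\ge1$.*

**Assumption 4.2.** *The constraint $g$ is quasi-convex in $(x,\xi)$ and lower semicontinuous in $\xi$.*

Under Assumption 4.2 the sets $A_x$ are closed and convex, and $\sum_i\lambda_iA_{x_i}\subseteq A_{\sum_i\lambda_ix_i}$. Here and below, $(\lambda_i)$ is a finite family of positive weights with sum one.

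**Definition 1** (Log-concavity) A probability measure $q$ is log-concave if $q(D)\ge q(A)^\lambda q(B)^{1-\lambda}$ for all $\lambda\in(0,1)$ and all Borel sets with $D\supseteq\lambda A+(1-\lambda)B$. This holds whenever $q$ has a log-concave density (Prékopa 1973).

**Definition 2** (Prices of log-concavity and convexity) With suprema over all $(k,\mathscr X,g,\pi)$ satisfying Assumptions 4.1 and 4.2, let

$$\begin{aligned}\kappa_{\rm lc}(L,\alpha)&=\sup\,\inf\{\kappa\ge1:\ F_\pi(\alpha)\subseteq F_q(\alpha')\subseteq F_\pi(\kappa\alpha)\text{ for some log-concave }q\text{ and some }\alpha'\ge0\},\\ \kappa_{\rm cvx}(L,\alpha)&=\sup\,\inf\{\kappa\ge1:\ \operatorname{conv}F_\pi(\alpha)\subseteq F_\pi(\kappa\alpha)\}.\end{aligned}$$

Both prices are nondecreasing in $L$, and $1\le\kappa_{\rm cvx}\le\kappa_{\rm lc}\le1/\alpha$.

We use three classical facts.

1. *Ehrhard's inequality* (Ehrhard 1983). For a nondegenerate Gaussian measure $\mu$ and convex sets $A_i$ of positive measure,
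$$\Phi^{-1}\Big(\mu\Big(\sum_i\lambda_iA_i\Big)\Big)\ge\sum_i\lambda_i\Phi^{-1}(\mu(A_i)).$$
2. *Gaussian isoperimetry* (Borell 1975; Sudakov and Tsirel'son 1978). If $\gamma(A)\ge\Phi(a)$, then the closed $s$-neighborhood of $A$ has measure at least $\Phi(a+s)$. In particular, a set of measure $\bar\Phi(a)$ has Gaussian boundary measure at least $\phi(a)$.
3. *Bounds on the normal hazard rate.* For all real $s$,
$$s\le\phi(s)/\bar\Phi(s)\le s_++1.\tag{3}$$

### 4.2 Theoretical Results

We begin by comparing posterior and prior on the quantile scale. Estimates of this type are known; Gopi et al. (2022) prove one for pairs of strongly log-concave measures. We include a proof for our setting.

**Lemma 4.1.** *Let $\ell\ge0$ and $\nu\in\mathscr P_\ell$. Every Borel set with $0<\gamma(A)<1$ satisfies*
$$|\Phi^{-1}(\nu(A))-\Phi^{-1}(\gamma(A))|\le\ell.$$

*Proof.* Write $\nu\propto e^{-V}\gamma$ and let $\psi(s)$ be the $\Phi(s)$-quantile of $-V$ under $\gamma$. By isoperimetry, the nondecreasing function $\psi$ is $\ell$-Lipschitz. Suppose $\gamma(A)=\bar\Phi(a)$. Then $\psi(s)\le\psi(a)+\ell(s-a)$ for $s\ge a$, and the reverse inequality holds for $s\le a$. Rearrangement gives

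$$\frac{\nu(A)}{\nu(A^c)}\le\frac{\int_a^\infty e^{\psi(s)}\phi(s)\,ds}{\int_{-\infty}^ae^{\psi(s)}\phi(s)\,ds}\le\frac{\int_a^\infty e^{\ell s}\phi(s)\,ds}{\int_{-\infty}^ae^{\ell s}\phi(s)\,ds}=\frac{\bar\Phi(a-\ell)}{\Phi(a-\ell)}.$$

Thus $\nu(A)\le\bar\Phi(a-\ell)$. Applying this bound to $A^c$ gives the other inequality. □

The next lemma bounds how far a Lipschitz function falls below a level that it rarely crosses. Its second part is the source of the transition in Theorem 2.

**Lemma 4.2.** *Let $\nu\in\mathscr P_L$, let $u$ be $1$-Lipschitz, and suppose that $\nu(u<0)\le\bar\Phi(z)$ with $z\ge0$. Then $\int u_-\,d\nu\le J\,\bar\Phi(z)$, where we may take*

1. *$J=2L+1$, or*
2. *$J=1/(z-2L)$, provided that $z>2L$.*

*Proof.* Lemma 4.1 gives $\gamma(u<0)\le\bar\Phi(z-L)$. Isoperimetry then gives $\gamma(u<-s)\le\bar\Phi(z-L+s)$ for $s\ge0$. Using Lemma 4.1 again,

$$\nu(u<-s)\le\min\{\bar\Phi(z),\ \bar\Phi(z-2L+s)\}.$$

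Integrate over $s$ and use $\int_z^\infty\bar\Phi\le\bar\Phi(z)$, valid for $z\ge0$, to obtain the first claim.

For the second, let $H=u_-e^{-V}$. For $s>0$, the set $\{H>s\}$ has Gaussian measure at most $\bar\Phi(z-L)$. By isoperimetry and (3), its boundary measure is at least $z-L$ times its measure. The co-area inequality yields

$$(z-L)\int H\,d\gamma\le\int|\nabla H|\,d\gamma\le\int_{\{u<0\}}e^{-V}d\gamma+L\int H\,d\gamma.$$

All these integrals are finite. Rearrange and divide by $\int e^{-V}d\gamma$. □

The function $\bar\Phi$ is convex only on $[0,\infty)$. We need two substitutes for Jensen's inequality, in which negative arguments produce an error term.

**Lemma 4.3.** *Let $\ell>0$ and let the real numbers $U,u_i$ satisfy $U+2\ell\ge\sum_i\lambda_iu_i$.*

1. *With $B=U_++2\ell+1$,*
$$\bar\Phi(U)\le\sum_i\lambda_i\Big[e^{2\ell B}\,\bar\Phi(u_i)+B\,\bar\Phi(U)\,(u_i)_-\Big].$$
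2. *If $b>0$ and $U+2\ell\le b$, then*
$$1\le\sum_i\lambda_i\Big[\frac{2\bar\Phi(u_i)}{\bar\Phi(2b)}+\frac{(u_i)_-}b\Big].$$

*Proof.* Put $y=U+2\ell$ and let $T$ be the tangent line to $\bar\Phi$ at $y_+$. For $u\ge0$, convexity gives $T(u)\le\bar\Phi(u)$. For $u<0$,

$$T(u)=T(0)+\phi(y_+)u_-\le\bar\Phi(u)+\phi(y_+)u_-.$$

Also, $T$ is decreasing and $T(y)\ge\bar\Phi(y)$. Hence

$$\bar\Phi(y)\le\sum_i\lambda_iT(u_i)\le\sum_i\lambda_i\big[\bar\Phi(u_i)+\phi(y_+)(u_i)_-\big].$$

By (3), $\bar\Phi(U)/\bar\Phi(y)\le e^{2\ell B}$ and $\phi(y_+)/\bar\Phi(y)\le B$. Multiplying the last display by $\bar\Phi(U)/\bar\Phi(y)$ proves the first claim.

For the second, note that $b\le\sum_i\lambda_i(2b-u_i)$, and that $2b-u\le2b\,\bar\Phi(u)/\bar\Phi(2b)+u_-$ for every $u$. □

We now prove the inequality for Minkowski averages. We reveal $\xi$ gradually along the process of Föllmer (1985), and follow the conditional probabilities of sets as Eldan (2015) does in the Gaussian case. As time passes, the conditional law satisfies Ehrhard's inequality with a smaller error, but our bound on the negative parts in Lemma 4.3 grows. A stopping rule balances these two effects along each path.

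**Proposition 4.1.** *Let $\pi\in\mathscr P_L$ and $0<\alpha\le1/4$. Put $z=\Phi^{-1}(1-2\alpha)$ and take either value of $J$ allowed in Lemma 4.2. Let $A_i$ and $A$ be closed convex sets with $\pi(A_i^c)\le\alpha$ and $A\supseteq\sum_i\lambda_iA_i$. For $0<a<L$, put $\bar a=\max\{a,1\}$. Then*

$$\pi(A^c)\le\alpha\Big[K(a)+\frac C{\bar a}\Big(a+\frac{LJ}a\Big)\Big],\qquad K(a)=\begin{cases}e^{8a},&a\le1,\\4e^{24a^2},&a>1.\end{cases}$$

*Proof.* We may assume $A\ne\mathbb R^k$. Then $A$ and all the $A_i$ are proper closed convex sets with nonempty interior, so the quantiles below are finite.

*Step 1: Conditional measures.* Start with the law of a standard Brownian motion $(W_t)_{0\le t\le1}$ in $\mathbb R^k$, and reweight it by a density proportional to $e^{-V(W_1)}$. Let $\mathbb P$ and $\mathbb E$ refer to the new law. Then $W_1\sim\pi$. For $t<1$, the conditional law of $W_1$ given the path up to time $t$ is

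$$\pi_t\propto e^{-V}\gamma_t,\qquad\gamma_t=\mathscr N(W_t,(1-t)I).$$

After the affine map that standardizes $\gamma_t$, the measure $\pi_t$ belongs to $\mathscr P_{\ell_t}$, where $\ell_t=L\sqrt{1-t}$. Define

$$U(t)=\Phi^{-1}(\pi_t(A)),\qquad u_i(t)=\Phi^{-1}(\pi_t(A_i)),\qquad u_i^\circ(t)=\Phi^{-1}(\gamma_t(A_i)).$$

Lemma 4.1 and Ehrhard's inequality for $\gamma_t$ give

$$|u_i(t)-u_i^\circ(t)|\le\ell_t,\qquad U(t)+2\ell_t\ge\sum_i\lambda_iu_i(t).\tag{4}$$

The processes $\bar\Phi(U(t))$ and $\bar\Phi(u_i(t))$ are bounded continuous martingales, with means $\pi(A^c)$ and $\pi(A_i^c)$. We extend them to $t=1$ by their almost sure limits.

*Step 2: Negative parts at a fixed time.* Fix $t\in(0,1)$. Markov's inequality gives $\mathbb P(u_i(t)<0)\le2\alpha$. By (4),

$$\mathbb P(u_i^\circ(t)+\ell_t<0)\le2\alpha,\qquad u_i(t)_-\le2\ell_t\mathbf 1\{u_i(t)<0\}+(u_i^\circ(t)+\ell_t)_-.$$

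The law of $Y=W_t/\sqrt t$ has $\gamma$-density proportional to

$$y\mapsto\int e^{-V(\sqrt t\,y+\sqrt{1-t}\,\xi)}\gamma(d\xi),$$

so it belongs to $\mathscr P_L$. Lemma 4.1, applied with a linear potential, shows that $\sqrt{1-t}\,(u_i^\circ(t)+\ell_t)$ is a $1$-Lipschitz function of $W_t$, and hence of $Y$. Lemma 4.2 therefore gives

$$\mathbb E\,u_i(t)_-\le\alpha\Big(4\ell_t+\frac{2LJ}{\ell_t}\Big).\tag{5}$$

The function $p\mapsto(\Phi^{-1}(p))_-$ is convex on $(0,1)$. Consequently, $u_i(t)_-$ is a nonnegative submartingale on $(0,1)$.

*Step 3: The stopping rule.* For $j\ge1$, define $t_j\in(0,1)$ by $\ell_{t_j}=a/j$. Let

$$\tau=\inf\{t\in[t_1,1):\ \ell_tU(t)\le a\bar a\},$$

with $\tau=1$ if there is no such time. On $\{\tau=1\}$ we have $U(t)\to\infty$, so $\bar\Phi(U(\tau))=0$. The event $\{\tau<1\}$ is the disjoint union of $E_0=\{\tau=t_1\}$ and $E_j=\{t_j<\tau\le t_{j+1}\}$ for $j\ge1$. We claim that, on $E_j$,

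$$\bar\Phi(U(\tau))\le\sum_i\lambda_i\big[K(a)\,\bar\Phi(u_i(\tau))+c_j\,u_i(\tau)_-\big],\tag{6}$$

where $c_0=4/\bar a$ and $c_j=2e^{-j^2\bar a^2/2}$ for $j\ge1$. By (4), Lemma 4.3 applies at time $\tau$. There are three cases.

1. On $E_j$ with $j\ge1$, continuity gives $U(\tau)=a\bar a/\ell_\tau>j\bar a\ge\max\{\ell_\tau,1\}$. Thus $B\le4U(\tau)$ in Lemma 4.3(1). It follows that $e^{2\ell_\tau B}\le e^{8a\bar a}\le K(a)$. By (3), $B\bar\Phi(U(\tau))\le4\phi(U(\tau))\le c_j$.
2. On $E_0$ with $a\le1$, we have $U(\tau)\le1$ and $\ell_\tau=a$. Lemma 4.3(1) applies with $B\le4$.
3. On $E_0$ with $a>1$, we have $U(\tau)+2\ell_\tau\le3a$. Apply Lemma 4.3(2) with $b=3a$. Integrating (3) gives $2/\bar\Phi(6a)\le4e^{18a^2+6a}\le K(a)$.

*Step 4: Taking expectations.* Since $\tau\le t_{j+1}$ on $E_j$, optional stopping and (5) give

$$\mathbb E[u_i(\tau)_-;E_j]\le\mathbb E\,u_i(t_{j+1})_-\le4\alpha(j+1)\Big(a+\frac{LJ}a\Big).$$

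Optional stopping also gives $\mathbb E\bar\Phi(U(\tau))=\pi(A^c)$ and $\mathbb E\bar\Phi(u_i(\tau))\le\alpha$. Integrate (6) over $E_j$ and sum over $j$. The result follows because $\sum_{j\ge0}(j+1)c_j\le C/\bar a$. □

Our first main result shows how far log-concave approximation can be improved.

**Theorem 1** *For all $L\ge2$ and $\alpha\in(0,1)$,*

$$\Big(1-\frac{CL}{\sqrt{\log(1/\alpha)}}\Big)e^{L^2/2}\le\kappa_{\rm lc}(L,\alpha)\le e^{L^2/2}.\tag{7}$$

*Moreover, $\kappa_{\rm lc}(L,\alpha)\ge\frac12\min\{e^{L^2/2},\alpha^{-c}\}$ for an absolute constant $c>0$.*

*Proof.* The upper bound uses the standard sup-convolution (see Lasry and Lions 1986),

$$\tilde V(\xi)=\sup_y\{V(y)-|y-\xi|^2/2\}.$$

We have $V\le\tilde V\le V+L^2/2$, and $\tilde V(\xi)+|\xi|^2/2$ is a supremum of affine functions. Hence $q\propto e^{-\tilde V}\gamma$ is log-concave, and $Me^{-L^2/2}\le dq/d\pi\le M$ for some $M>0$. The level $\alpha'=M\alpha$ gives the required inclusions.

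For the lower bound, use the example of Section 2.1 with

$$h=\sqrt{2\log(1/\alpha)},\qquad N=\lceil e^{h^2/8}\rceil,\qquad\delta=L/h.$$

We may assume that $\delta$ is below a small absolute constant, since otherwise the lower bound in (7) is trivial for large $C$. In particular, $h$ is large and $1/h\le\delta$.

For $s\ge h$ let $D_j(s)=P\cap\{\xi_j>s\}$. At most one coordinate of a point of $P$ exceeds $h$. So these sets are disjoint for distinct $j$, and $V(\xi)=v(\xi_j)$ on $D_j(s)$. For *every* probability measure $\nu$ and every $x\in\mathscr X$,

$$\nu(A_x^c)=\nu(P^c)+\sum_{j=1}^N\nu(D_j(x_j)).\tag{8}$$

Coordinates with $x_j=2h$ contribute nothing to the sum.

We first estimate $p_i=\pi(D_j(h_i))$, which does not depend on $j$. Union bounds give

$$\gamma(P^c)\le N^2\bar\Phi(\sqrt2h)\le2e^{-3h^2/4},\qquad 1-N\bar\Phi(h)\le\int e^{-V}d\gamma\le1.$$

Since $v$ is $L$-Lipschitz,

$$\int_{h_i}^\infty e^{-v}\phi=e^{-v(h_i)}\phi(h_i)\int_0^\infty e^{-(h+O(L))y-y^2/2}dy=(1+O(\delta))\,\frac{e^{-v(h_i)}\phi(h_i)}h.$$

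This quantity exceeds $e^{-5h^2/8}$ for small $\delta$. Restricting to $P$ and normalizing therefore change it only by a factor $1+O(\delta)$, so the last expression also describes $p_i$. Now $v(h_0)=v(h_2)=0$, $v(h_1)=L^2$, and $\phi(h_0)\phi(h_2)=e^{-L^2}\phi(h_1)^2$. Recalling that $\alpha=e^{-h^2/2}$, we obtain

$$\frac{p_0p_2}{p_1^2}=(1+O(\delta))e^{L^2},\qquad \alpha e^{-h^2/16}\le p_i\le C\delta\alpha,\qquad\pi(P^c)\le C\delta\alpha.\tag{9}$$

Suppose that $F_\pi(\alpha)\subseteq F_q(\alpha')\subseteq F_\pi(\kappa\alpha)$, where $q$ is log-concave and $1\le\kappa\le e^{L^2/2}$. Put $\eta=\alpha'-q(P^c)$. The design $(2h,\dots,2h)$ belongs to $F_\pi(\alpha)$, so $\eta\ge0$. Define the positive integers

$$m_1=\Big\lfloor\frac{\alpha-\pi(P^c)}{p_1}\Big\rfloor,\qquad m_i=\Big\lfloor\frac{\kappa\alpha}{p_i}\Big\rfloor+1\quad(i=0,2).$$

Consider a design with exactly $m_i$ coordinates equal to $h_i$ and all others equal to $2h$. By (8), it lies in $F_\pi(\alpha)$ when $i=1$, and outside $F_\pi(\kappa\alpha)$ when $i=0,2$. It must therefore lie in $F_q(\alpha')$ in the first case and outside it in the other two. Applying (8) to $q$ shows that:

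1. fewer than $m_1$ indices $j$ satisfy $q(D_j(h_1))>\eta/m_1$;
2. for each $i\in\{0,2\}$, fewer than $m_i$ indices satisfy $q(D_j(h_i))\le\eta/m_i$.

By (9), $m_0+m_1+m_2\le6e^{L^2/2+h^2/16}<N$. Hence some index $j$ belongs to none of these three exceptional sets. Convexity of $P$ gives $\frac12D_j(h_0)+\frac12D_j(h_2)\subseteq D_j(h_1)$. Log-concavity of $q$ then yields

$$\frac{\eta^2}{m_1^2}\ge q(D_j(h_1))^2\ge q(D_j(h_0))\,q(D_j(h_2))>\frac{\eta^2}{m_0m_2}.$$

This forces $\eta>0$ and $m_0m_2>m_1^2$. By (9), $m_1=(1+O(\delta))\alpha/p_1$ and $m_i=(1+O(\delta))\kappa\alpha/p_i$ for $i=0,2$. Thus $\kappa^2\ge(1-C\delta)e^{L^2}$, which proves (7).

For the last claim, let $C$ be the constant in (7) and put $L'=\min\{L,\sqrt{\log(1/\alpha)}/(2C)\}$. If $L'\ge2$, monotonicity and (7) give $\kappa_{\rm lc}(L,\alpha)\ge\frac12e^{L'^2/2}$, as required. Otherwise $\log(1/\alpha)<16C^2$, and the claim follows from $\kappa_{\rm lc}\ge1$ when $c$ is small. □

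Our second main result shows that convexity alone costs much less, and locates the level at which its price drops.

**Theorem 2** *Let $L\ge2$ and $\alpha\in(0,1)$.*

1. *At every level,*
$$\kappa_{\rm cvx}(L,\alpha)\le\min\Big\{\frac1\alpha,\ \frac{CL^2}{\log L}\Big\}.$$
2. *For each $\varepsilon\in(0,2)$ there is an $L_0(\varepsilon)$ such that, if $L\ge L_0(\varepsilon)$ and $\alpha\ge e^{-(2-\varepsilon)L^2}$, then*
$$\kappa_{\rm cvx}(L,\alpha)\ge(1-L^{-2})\min\Big\{\frac1\alpha,\ \frac{\varepsilon^2L^2}{2000\log L}\Big\}.$$
3. *If $2\alpha=\bar\Phi(z)$ with $z>2L$, then*
$$\kappa_{\rm cvx}(L,\alpha)\le1+C\big(\sqrt S+S\big),\qquad S=\frac L{z-2L}.$$

*In particular, for fixed $r$ and $L\to\infty$, the price $\kappa_{\rm cvx}(L,e^{-rL^2})$ has order $L^2/\log L$ if $0<r<2$, and is bounded if $r>2$. For fixed $L$, the price $\kappa_{\rm cvx}(L,\alpha)$ tends to $1$ as $\alpha\to0$.*

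*Proof.* For the upper bounds, let $x=\sum_i\lambda_ix_i$ with $x_i\in F_\pi(\alpha)$. If $\alpha>1/4$, the bound $1/\alpha$ suffices. Otherwise apply Proposition 4.1 to $A_i=A_{x_i}$ and $A=A_x$.

For part 1, choose $J=2L+1$ and $a^2=\max\{1,(\log L)/24\}$. Then $K(a)\le\max\{e^8,4L\}$ and $LJ/a^2\le72L^2/\log L$.

For part 3, choose $J=1/(z-2L)$ and $a=\min\{1,\sqrt S\}$. Then $K(a)\le1+C\sqrt S$ and $a+LJ/a\le2\sqrt S+S$.

For part 2, use the example of Section 2.2 with

$$\sigma=\frac\varepsilon5,\quad\rho=1-\sigma,\quad b=\frac{\sigma L}4,\quad d=\frac{2\log L}{\sigma L},\quad N=\Big\lfloor\frac b{2d}\Big\rfloor=\Big\lfloor\frac{\varepsilon^2L^2}{400\log L}\Big\rfloor,$$

and $\theta=\min\{1,\alpha N/4\}$. The estimates below hold once $L$ is large in terms of $\varepsilon$. Let $x^{(i)}$ be the design whose $i$th coordinate is $h-b$ and whose other coordinates are $h+d$. We show that each $x^{(i)}$ is feasible and that their average has a large violation probability.

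Fix $j\ge1$. Under $\pi_j$, the variable $T=\langle\omega_j,\xi\rangle-h$ has density proportional to $e^{-L|t|-ht-t^2/2}$. Its logarithm decreases at rate at least $L-h=\sigma L$ on either side of zero. Hence

$$\pi_j(|T|\ge d)\le e^{-\sigma Ld}=L^{-2}.\tag{10}$$

For $m\ne j$ we have $\langle\omega_m,\xi\rangle=\rho(h+T)+\sqrt{1-\rho^2}\,Z_m$, where $Z_m$ is standard normal under $\pi_j$. Since $h-b-\rho(h+d)\ge\sigma L/8$,

$$\pi_j\big(|T|<d\text{ and }\langle\omega_m,\xi\rangle>h-b\text{ for some }m\ne j\big)\le N\bar\Phi(\sigma L/8)\le L^{-2}.$$

So, for $j\ne i$, the design $x^{(i)}$ fails with $\pi_j$-probability at most $2L^{-2}$.

Under $\pi_0$, the variable $\mathscr G_0(\xi)$ has density proportional to $e^{-s^2/2-2Ls_-}$. Thus $\pi_0\le2\,\mathscr N(-Le_0,I)$ as measures. Also, $h-b+\sqrt\rho L\ge(2-9\sigma/4)L$. The design $x^{(i)}$ therefore fails with $\pi_0$-probability at most

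$$2N\bar\Phi\big((2-9\sigma/4)L\big)\le Ne^{-(2-0.9\varepsilon)L^2}\le\alpha/2.$$

Combining these estimates in (2), and using $N\le L^2/2$, gives

$$\pi(A_{x^{(i)}}^c)\le\frac\alpha2+\theta\Big(\frac1N+\frac2{L^2}\Big)\le\alpha.$$

Every coordinate of $\bar x=N^{-1}\sum_ix^{(i)}$ equals $h+d-(b+d)/N$, which is at most $h-d$. By (10), $\bar x$ fails with probability at least $1-L^{-2}$ under each $\pi_j$ with $j\ge1$. Hence

$$\pi(A_{\bar x}^c)\ge(1-L^{-2})\min\{1,\alpha N/4\}.\tag{11}$$

Since $N/4\ge\varepsilon^2L^2/(2000\log L)$, this proves part 2. The final assertions follow from parts 1–3 and $z\sim\sqrt{2\log(1/\alpha)}$. □

The lower bound also applies to optimal designs. With the cost $f(x,\xi)=\max_jx_j$, every design at least as cheap as $\bar x$ satisfies (11). So does every minimizer over a convex set containing $F_\pi(\alpha)$. Theorem 2 does not determine the price throughout the window $\log(1/\alpha)=(2+o(1))L^2$, and it does not assert exact convexity beyond that window.

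Finally, the upper bounds extend to function-valued parameters, which arise in the inverse problems discussed by Jaiswal and Honnappa (2020).

**Corollary 4.1.** *Let $\gamma$ be a centered nondegenerate Gaussian measure on an infinite-dimensional separable Banach space, with Cameron–Martin space $\mathscr H$. Let $\pi\propto e^{-V}\gamma$, where $V$ is Borel, $L\ge2$, and $|V(\xi+y)-V(\xi)|\le L|y|_{\mathscr H}$ for all $\xi$ and all $y\in\mathscr H$. Under Assumption 4.2, $\operatorname{conv}F_\pi(\alpha)\subseteq F_\pi(\kappa\alpha)$, where $\kappa$ is the bound in Theorem 2(1) or, when it applies, Theorem 2(3).*

*Proof.* Let $x=\sum_i\lambda_ix_i$ with $x_i\in F_\pi(\alpha)$, and let $\eta>0$ be small. By inner regularity and compactness of closed convex hulls of compact sets, there are compact convex $Q_i\subseteq A_{x_i}$ with $\pi(Q_i^c)\le\alpha+\eta$. The set $Q=\sum_i\lambda_iQ_i$ is compact and contained in $A_x$.

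Choose continuous linear functionals $l_1,l_2,\dots$ that separate points and are orthonormal in $L^2(\gamma)$. Let $y_1,y_2,\dots$ be the corresponding orthonormal vectors of $\mathscr H$, and put $\Pi_k=(l_1,\dots,l_k)$. Under $\gamma$, the remainder $\xi-\sum_{j\le k}l_j(\xi)y_j$ is independent of $\Pi_k\xi$ (Bogachev 1998). Integrating out this remainder shows that the image of $\pi$ under $\Pi_k$ belongs to $\mathscr P_L$.

Apply the finite-dimensional bounds at level $\alpha+\eta$ to the sets $\Pi_kQ_i$ and their Minkowski average $\Pi_kQ$. By compactness, $\Pi_k^{-1}(\Pi_kQ)$ decreases to $Q$. Let $k\to\infty$ and then $\eta\to0$. □
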